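# Sketches, Serialized Width, and the Scope of SIW

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch splits planning problems into subproblems, which the algorithm SIW$_R$ solves in turn by breadth-first search with novelty pruning. The algorithm is known to take polynomial time when the subproblems have bounded width. We ask about the converse: which of the classes that can be solved in polynomial time can be solved in this way? The obstacle is that features see only the current state, while a suboptimal planner may change its plan at every step. We show that SIW$_R$ is nevertheless complete. If a class has a polynomial planner that works from every reachable, solvable state, then after adding polynomially many Boolean features, SIW$_R$ solves it with a one-rule sketch and linearly many runs of IW(1). The features are computed in polynomial time from the planner, the successor ordering, and a random seed drawn once per problem size. They work by storing a plan in the novelty table. We also show that width cannot account for this result. If one-way functions secure against polynomial-size circuits exist, a reversible STRIPS class with such a planner has unbounded serialized width for every choice of polynomial features and serialization.

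## Introduction

Width-based planners search breadth first and discard the states that contain nothing new. In IW(1), a state is new if it has an atom not seen earlier in the search. IW($k$) applies the same test to sets of up to $k$ atoms, and it solves all problems of width at most $k$ (Lipovetzky and Geffner 2012). Conjunctive goals often have large width, so these searches are chained: the SIW algorithm runs one search for each reduction in the number of unachieved goals.

Bonet and Geffner (2021, 2024) turned both ingredients of this scheme into modeling choices. The atoms can be supplemented with **features** defined by procedures, and the goal counter can be replaced by a **serialization**, written in the rule language of **sketches**. They proved that the resulting algorithms take polynomial time when the subproblems have bounded width. Sketches of small width have since been written or learned for many benchmarks (Drexler, Seipp, and Geffner 2021, 2022).

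These results lead from sketches to polynomial algorithms, and we ask whether there is a way back. If some planner solves a class in polynomial time, are there features and a sketch $R$ with which SIW$_R$ solves it too? If the planner is optimal, its plan length is a suitable feature. Otherwise, letting the features call the planner does not settle the matter. After one step of a plan, the planner may propose an unrelated plan that is no shorter, and the first plan need not be recoverable from the new state.

We give two answers. Both concern classes with a polynomial planner for all reachable, solvable states, and features computed by polynomial-size circuits.

- **The algorithm is complete** (Theorem 13). In a suitable representation, every such class is solved by IW(1) searches and the single rule $\{c>0\}\mapsto\{c{\downarrow}\}$. A few states make true the atoms of all the states that deviate from their plan. A search that starts in one of them then prunes the deviations as already seen.
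- **Bounded serialized width is not complete, if one-way functions exist** (Theorem 16). For one such class, no representation and no serialization yield subproblems of bounded width.

Lipovetzky and Geffner (2012) already distinguished the width of a problem from its *effective width*, the value of $k$ at which IW succeeds. That distinction concerns a fixed encoding, as do recent hardness results for width (Nguyen 2026). The gap shown here survives every efficient choice of features. Jonsson and Bäckström (1996) proved limits on compact universal plans for general planning, which is itself intractable. Drexler et al. (2026) raise a completeness question for policies with backtracking over logical features, a different language for which our results give no answer. We know of no earlier characterization of the classes that SIW$_R$ can solve.

The next three sections fix the definitions and treat optimal planners. We then show how to store plans in the novelty table, derive the completeness theorem, and prove the lower bound.

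## Width and Representations

We consider classes $\mathcal Q$ of deterministic problems with unit costs. As usual in generalized planning, a state includes the static atoms of its problem and atoms that describe the goal. A state of a problem with $N$ atoms is then a string in $\{0,1\}^N$. From this string, the goal test and an ordered list of at most $b$ successors are computed in time polynomial in $N$.

Only states that are reachable in some problem of $\mathcal Q$ are considered. A state is a **dead end** if no goal can be reached from it, and **live** if it is neither a goal nor a dead end.

A function is **efficient** if it is computed by circuits of size polynomial in $N$. Equivalently, it is computed in polynomial time from its input and a polynomially long advice string that depends only on $N$. Our construction adds no advice beyond a random seed, while our lower bound allows any advice.

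**Definition 1 (Representations).** *An **efficient representation** of $\mathcal Q$ adds to the $N$ primitive atoms polynomially many Boolean features, whose values are an efficient function of the state. The features count as atoms, and $M$ denotes the total number of atoms.*

A representation does not alter the states, the transitions, or the goals. It only affects novelty and width.

A **tuple** is a set of atoms. IW($k$) is a breadth-first search that stops as soon as it generates a goal. It keeps any other generated state for expansion if the state makes true a tuple of at most $k$ atoms that no earlier state made true, and prunes it otherwise. The start state counts as generated and kept. The tuples seen so far form the **novelty table**.

**Definition 2 (Width; Bonet and Geffner 2024).** *A set $T$ of reachable tuples is **admissible** for a problem $P$ if*

1. *the initial state makes some tuple of $T$ true, and*
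2. *each optimal plan for a tuple of $T$ either is an optimal plan for $P$, or becomes an optimal plan for a tuple of $T$ when a suitable action is appended.*

*The **width** of $P$ is the least $k$ for which some admissible set has only tuples of at most $k$ atoms. It is $0$ if $P$ is solvable in at most one step, and infinite if $P$ is unsolvable.*

If the width is at most $k$, IW($k$) returns an optimal plan (Bonet and Geffner 2024, Theorem 6). The admissible chains of the earlier papers are special admissible sets, so a lower bound on this width also holds for the width defined by chains.

## Serializations and Sketches

**Definition 3 (Serializations).** *An **efficient serialization** consists of a fixed finite set $\Phi$ of efficient features, with non-negative integer values bounded by a polynomial in $N$, and an acyclic relation $\prec$ on their valuations. If $f(s)$ is the valuation in state $s$, the **subgoals** of $s$ are the goals and the states $s'$ with $f(s')\prec f(s)$.*

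For each $N$, the number $n_\Phi$ of possible valuations is polynomial. Hence $\prec$ can be tabulated and is efficient too. The features in $\Phi$ define subgoals and need not take part in novelty tests.

A sketch specifies $\prec$ by rules. Definition 3 covers both relations that Bonet and Geffner (2021) associate with a well-formed sketch over such features: compatibility with one rule, starting from a non-goal valuation, and its transitive closure. The only sketch that we construct is

$$R:\quad \{c>0\}\mapsto\{c{\downarrow}\},$$

where the feature $c$ is zero exactly in the goals. It is well formed, and the subgoals of a non-goal state $s$ are the states $s'$ with $c(s')<c(s)$.

**Definition 4 (Serialized width).** *The **roots** of $P$ are its initial state and, recursively, all nearest subgoals of roots, with goal states excluded. The **subproblem** of a root $s$ is to reach a subgoal of $s$ from $s$. The **serialized width** of $P$ is the largest width of these subproblems.*

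The algorithm SIW($k$) runs IW($k$) from the current state, with a fresh novelty table, until a subgoal is generated. It moves there and repeats until it reaches a goal. We write SIW$_R$($k$) when the subgoals come from $R$. The usual version of SIW$_R$ tries IW(0), IW(1), and so on. It returns the same plan as SIW$_R$(1) whenever the latter succeeds, since IW(0) only inspects the first level of IW(1).

## Tractable Classes

**Definition 5 (Tractability).** *A class $\mathcal Q$ is **tractable** if an efficient function, the **planner**, maps every live state to a plan from that state.*

The planner also identifies the dead ends, because its output can be checked. The case of optimal planners is simple. The following is a form of the known observation that the optimal cost $V^*$, used as a feature, makes planning trivial (see Drexler, Seipp, and Geffner 2021).

**Theorem 6.** *A class has an efficient **optimal** planner iff, in some efficient representation, the problem of reaching a goal from any live state has **bounded width**.*

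*Proof.* If the width is at most $k$, IW($k$) is an efficient optimal planner. Conversely, such a planner makes the features "$V^*=j$" efficient. From a state $s$ with $V^*(s)=\ell$, the optimal plans for "$V^*=j$" have length $\ell-j$, for $0\le j\le\ell$. For $j>0$ they extend to optimal plans for "$V^*=j-1$", and for $j=0$ they are optimal plans for the goal. These singletons thus form an admissible set. ∎

**Example.** Optimal planning in Blocksworld is NP-hard (Gupta and Nau 1992). No efficient representation gives this domain bounded width, unless NP has polynomial-size circuits. Its serialized width, however, is at most 2 (Bonet and Geffner 2021). ▮

The example suggests that serialized width might correspond to arbitrary planners as width corresponds to optimal ones. We will see that the correspondence holds for the algorithm SIW$_R$, while for serialized width it fails if one-way functions exist.

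## Storing Plans in the Novelty Table

Fix a tractable class and a size $N$. For a live state $u$, let $\pi(u)$ be the set of states on the planner's plan from $u$, up to the first goal and including $u$. Let $L$ be a polynomial bound on $|\pi(u)|$.

We first need polynomially many atoms that behave like one private atom per state. We use the superimposed codes of Kautz and Singleton (1964). For a prime $q$, to be fixed later, there is one feature for each pair in $\mathbb Z_q^2$. The **tag** of a state $s=s_1\cdots s_N$ is the set of $q$ features

$$\mathrm{tag}(s)=\Big\{\Big(t,\ \sum_{i=1}^N s_i\,t^{i-1} \bmod q\Big) : t\in\mathbb Z_q\Big\}.$$

**Lemma 7.** *The tag of a state is not contained in the union of the tags of fewer than $q/N$ other states.*

*Proof.* Distinct states give distinct polynomials of degree below $N$, so their tags share fewer than $N$ features. ∎

If every state made its own tag true, IW(1) would begin as an ordinary breadth-first search. To confine it to a plan, the start state can also make true the tags of the states just off the plan. Some of these survive anyway because of their primitive atoms, and the next definition takes this into account.

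**Definition 8 (Guided search and fence).** *The **guided search** from a live state $u$ is the breadth-first search that stops when it generates a goal, and keeps a generated state iff*

1. *the state makes a primitive atom true for the first time, or*
2. *the state is in $\pi(u)$ and was not generated before.*

*$D(u)$ is the set of live states other than $u$ that this search generates. The **fence** of $u$ is $F(u)=D(u)\setminus\pi(u)$.*

The guided search always reaches a goal, as each state of the plan is kept when first generated. It keeps at most $L+N$ states, so

$$|D(u)|\le\Delta, \qquad\text{where }\ \Delta=b(L+N).$$

**Example.** Suppose that the states below $u$ form a binary tree, named by bit strings, with no dead ends. Ignore the primitive atoms, and let the plan visit $1$, $10$, and the goal $101$. The fence is $\{0,11,100\}$. If $u$ makes these three tags true, IW(1) from $u$ prunes the three states and follows the plan. The features of $1$ and $10$ need not say which of their children is the right one. ▮

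Not every state can write its fence in this way. If the state $0$ in the example did so, it could bring new atoms and escape pruning. If the state $1$ did so, it would cut the plan of $u$ where its own plan differs. The writing states must therefore be sparse, yet common enough for a blind search to find one. Each state must also be able to tell whether it is one of them without knowing where the search began.

We choose these states at random. Consider the directed graph on the live states with an edge from $u$ to each member of $D(u)$. Let $p$ be the power of $2$ with $1/(2N\Delta)<p\le 1/(N\Delta)$, and set

$$J=12N^2\Delta,\qquad K=J\,(N\Delta+1).$$

Each state is **marked** with probability $p$, and any $2K$ marks are independent. For this, the **seed** is a random polynomial of degree below $2K$ over $\mathrm{GF}(2^w)$, where $w=\max\{N,\log_2(1/p)\}$. A state is marked if the value of the polynomial at that state begins with $\log_2(1/p)$ zeros (Wegman and Carter 1981). The **marked graph** is the subgraph induced by the marked states.

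**Definition 9 (Writers).** *For a marked live state $u$, let $m(u)$ be the number of states reachable from $u$ in the marked graph, including $u$. The state $u$ is a **writer** if $m(u)\le N$ and $u$ lies on no cycle of the marked graph.*

Given the planner and the seed, this condition is tested in polynomial time by exploring the marked graph from $u$ and giving up after $N+1$ states. Bounding such explorations under limited independence is a standard technique for local computation algorithms (Alon et al. 2012).

**Lemma 10.** *Let $N\ge 22$, and fix at most $2^N$ sets of $K$ live states each. With probability at least $1-2^{-N}$, every one of these sets contains a writer.*

*Proof.* Each experiment below reveals at most $K$ marks, one at a time. Any one outcome fixes at most $K$ marks, so it has the same probability as under full independence.

To *explore* from $v$ is to reveal the mark of $v$ and then, for each marked state revealed in this way, the marks of its unrevealed out-neighbors. The exploration *overflows*, and stops, upon finding $N$ marked states besides $v$. It processes at most $N$ marked states, so it reveals at most $N\Delta$ marks besides that of $v$.

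Let $A$ be the event that $m(v)\le N$ for all marked live states $v$. If $m(v)>N$, an exploration from $v$ with nothing revealed beforehand overflows. This has probability at most

$$\binom{N\Delta}{N}p^N\le(e\Delta p)^N\le(e/N)^N\le 8^{-N}.$$

There are at most $2^N$ states, so $A$ fails with probability at most $4^{-N}$.

Now fix one of the sets $S$, start with nothing revealed, and perform $J$ trials. Each trial explores from the first unrevealed state $v$ of $S$. The experiment ends early if a trial overflows, in which case $A$ fails. A trial reveals at most $N\Delta+1$ marks, so by the choice of $K$ there is an unrevealed $v$ for every trial. Between trials, all out-neighbors of every revealed marked state have been revealed.

A trial *succeeds* if $v$ is marked and all its previously unrevealed out-neighbors are unmarked. Whatever happened earlier, this has probability at least $p(1-p)^\Delta\ge p/2$.

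After a success, each marked out-neighbor of $v$ is one that was revealed before the trial. The same then holds for everything reachable from that neighbor in the marked graph. Since $v$ was not revealed before the trial, it lies on no cycle. If $A$ holds, $v$ is a writer.

Thus, if $A$ holds and $S$ has no writer, all $J$ trials are performed and none succeeds. This has probability at most $(1-p/2)^J\le e^{-3N}\le 8^{-N}$. Summing over the sets, and adding the probability that $A$ fails, gives at most $2\cdot4^{-N}\le 2^{-N}$. ∎

## From Planners to Sketches

Choose a prime $q$ with $NK<q\le 2NK$. The representation adds the $q^2$ tag features. Their values, and the feature $c$ of the sketch, are as follows.

| State $s$ | Features true in $s$ | $c(s)$ |
|---|---|---|
| goal | none | $0$ |
| writer | $\mathrm{tag}(s)$, and $\mathrm{tag}(x)$ for all $x\in F(s)$ | $m(s)$ |
| other live state | $\mathrm{tag}(s)$ | $N+1$ |
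| dead end | none | $N+2$ |

All these values are computed in polynomial time given the planner and the seed.

The **list** of a live state $s$ is obtained by a breadth-first search from $s$ that discards dead ends and repeated states. The remaining states are listed in order of generation, beginning with $s$, until a goal or $K$ live states have been listed. One of these two things happens because $s$ is live.

Lists do not depend on the seed. A seed is **good** if every list contains a goal or a writer. By Lemma 10, for $N\ge22$, a random seed is good with probability at least $1-2^{-N}$.

**Lemma 11.** *Let $s$ be live and not a writer. If the list of $s$ contains a goal or a writer, the search of SIW$_R$(1) from $s$ stops at the first one.*

*Proof.* Since $c(s)=N+1$, the subgoals of $s$ are the goals and the writers. Until one is generated, each generated live state makes only its own tag true, and dead ends make no feature true.

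While at most $K$ distinct live states have been generated, Lemma 7 shows that each is kept on its first generation. A repeated state has no new atom and is pruned. Dead ends may be kept because of primitive atoms, but their descendants are dead ends, and they do not alter the relative order of the other states in the queue. The live states and goals therefore first appear in the order of the list. ∎

**Lemma 12.** *Let $u$ be a writer. The search of SIW$_R$(1) from $u$ stops at a goal or at a writer in $D(u)$.*

*Proof.* We show that the search makes the same decisions as the guided search from $u$, until it generates a goal or a writer other than $u$. Suppose that the two searches have agreed so far. They have then seen the same primitive atoms, and they generate the same next state $x$. Assume that $x$ is neither a goal nor a writer other than $u$. Then $c(x)\ge c(u)$, so neither search stops at $x$.

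If $x$ has a new primitive atom, both searches keep it. Otherwise, consider the first of these cases that applies.

1. The state $x$ was generated before, which covers $x=u$. Both searches prune it.
2. The state $x$ is a dead end. It makes no feature true and is not in $\pi(u)$, so both prune it.
3. The state $x$ is in $F(u)$. Its features are $\mathrm{tag}(x)$, which $u$ made true, and it is not in $\pi(u)$. Both prune it.
4. The state $x$ is in $\pi(u)$. The guided search keeps it. All features seen so far lie in the tags of $(\{u\}\cup D(u))\setminus\{x\}$, a set of at most $\Delta\le K$ states. By Lemma 7, IW(1) keeps it too.

The guided search ends by generating a goal. Hence IW(1) generates either a goal or, earlier, a writer $v\in D(u)$.

In the second case, $(u,v)$ is an edge of the marked graph. Everything reachable from $v$ in that graph is reachable from $u$, while $u$ is not reachable from $v$ because $u$ lies on no cycle. So $c(v)=m(v)<m(u)=c(u)$, and the search stops at $v$. ∎

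The main result follows from these two lemmas.

**Theorem 13 (Completeness).** *For a class $\mathcal Q$, the following are equivalent.*

1. *$\mathcal Q$ is **tractable**.*
2. *For some efficient representation and some efficient feature $c$ with values in $\{0,\dots,N+2\}$, SIW$_R$(1) with the **single rule** $\{c>0\}\mapsto\{c{\downarrow}\}$ reaches a goal from every live state in at most $N+1$ searches.*
3. *For some efficient representation, efficient serialization, and constant $k$, SIW($k$) reaches a goal from every live state.*

*The features in 2 can be computed in polynomial time from the planner and a seed of polynomially many random bits. With probability at least $1-2^{-N}$, the seed works for all problems with $N$ atoms at once. From any fixed live state, **two searches** suffice with probability at least $1-1/N-2^{-N}$.*

*Proof.* Statement 2 is a special case of 3. If 3 holds, SIW($k$) is an efficient planner: it performs at most $n_\Phi$ searches because $\prec$ is acyclic, and each keeps at most $(M+1)^k$ states.

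Assume 1. The finitely many states with $N<22$ receive one private feature each, with $c=1$ outside the goals, and one search solves them. For $N\ge22$, take the construction above with a good seed. By Lemmas 11 and 12, the search from any live state stops at a goal or a writer with a smaller value of $c$. Writers are live, and live states have $c\le N+1$. This proves 2 and the first probability bound.

For the last claim, fix a live state $s$ and reveal the marks of the live states in its list, in order. If none is marked and the seed is good, the list ends in a goal, and one search suffices by Lemma 11.

Otherwise, stop at the first marked state $v$ and reveal the marks in $D(v)$. At most $K+\Delta\le2K$ marks are revealed in all. Each state of $D(v)$ was either unrevealed or known to be unmarked, so $D(v)$ contains a marked state with probability at most $p\Delta\le1/N$. If it contains none, $v$ is a writer. Then $v=s$ or the first search stops at $v$, and the search from $v$ stops at a goal by Lemma 12. ∎

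The construction adapts to three variants of the algorithm.

**The goal counter.** Rewrite the goal as the equivalent conjunction of the features "$c\le j$" for $j=0,\dots,N+1$. Then $c$ is the number of unachieved goal atoms. Adding these features to the representation changes no search, because one that is false in the start state is true only in subgoals.

**Arbitrary successor order.** If novelty is tested on the added features only, the construction can be made independent of the order used by IW(1). Let $D(u)$ consist of the live states other than $u$ that belong to $\pi(u)$ or succeed one of its members, and take $q>2bNK$. From a writer, only states of $\pi(u)$ are kept, in any order. From another live state, a subgoal is met no deeper than in the list, and at most $bK+1$ live states lie within that depth. Statement 2 follows as before.

**False values as atoms.** Suppose that making an atom false for the first time also counts as novel. Let the guided search apply this test to the primitive atoms. Let it also apply the test to the tag features, ignoring $u$ and treating all other states as non-writers. The first state $x\ne u$ that it generates is added to $F(u)$ if it is live. Both searches then keep $x$, and afterwards they have seen the same false values, since each feature false in $u$ is false in $x$. Two tags share fewer than $N$ features, so the new tests keep at most $2N+1$ further states. The proof applies with $\Delta=b(L+3N+1)$.

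## Tractable Classes of Unbounded Serialized Width

The search from a writer depends on what its start state left in the novelty table. If it were restarted halfway, the plan would be lost. A search in a subproblem of bounded width is different: it can be restarted from suitable intermediate states. We make this precise and then give a class where such restarts cannot work.

Fix an efficient representation, an efficient serialization, and a constant $k\ge1$. Let $P$ have serialized width at most $k$, and let $\ell_s\ge1$ be the distance from a root $s$ to its nearest subgoal.

If $\ell_s\ge2$, fix an admissible set $T_s$ for the subproblem of $s$, with tuples of at most $k$ atoms. The **anchors** of $s$ are the end states of those optimal plans for tuples in $T_s$ that are shorter than $\ell_s$. If $\ell_s=1$, the only anchor is $s$. In both cases, $s$ is one of its own anchors.

Each extension in Definition 2 gives a tuple of larger cost, so the extensions cannot go on forever. Every optimal plan for a tuple of $T_s$ thus extends, through optimal plans for tuples of $T_s$, to an optimal plan for the subproblem. It follows that $\ell_s\le\Lambda=(M+1)^k$, and that every anchor at distance $\ell_s-1$ from $s$ has a subgoal as a successor.

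Let $h(s)<n_\Phi$ be the number of steps in the longest $\prec$-descending chain from $f(s)$. For an anchor $x$ at distance $j$ from the root $s$, put

$$\rho(s,x)=h(s)\,\Lambda+\ell_s-j .$$

The **rank** $\rho(x)$ of a state is the least such value over the roots of which it is an anchor, and is infinite if there are none. Finite ranks lie between $1$ and the polynomial $r=n_\Phi\Lambda$.

**Lemma 14.** *There is an efficient procedure with the following property. Let $P$ have serialized width at most $k$, and let $x\ne z$ be non-goal states of $P$ with $\rho(x)<\infty$ and $\rho(x)\le\rho(z)$. Given only $x$ and $z$, the procedure returns a plan from $x$ that avoids $z$.*

*Proof.* The procedure deletes $z$ from the state space. For each valuation $v$, it runs IW($k$) from $x$ until it generates a goal or a state $s'$ with $f(s')\prec v$, and then continues as SIW($k$). It returns the first plan found. This takes at most $n_\Phi^2$ searches.

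Suppose that $x$ is an anchor at distance $j$ from a root $s$ with $\rho(s,x)\le\rho(z)$, and take $v=f(s)$. The anchors of $s$ at distance greater than $j$ have rank below $\rho(s,x)$. The nearest subgoals of $s$ are goals, or roots of rank at most $h(s)\Lambda<\rho(s,x)$. None of these states is $z$.

No subgoal of $s$ appears at depth less than $\ell_s-j$ in the search from $x$, since it would be closer to $s$ than $\ell_s$. We claim that for each $d<\ell_s-j$, the search keeps at depth $d$ an anchor at distance $j+d$ from $s$. This holds for $d=0$.

Assume it for $d$, with $d+1<\ell_s-j$. The anchor at depth $d$ has a successor that ends an optimal plan of length $j+d+1$ for some $t\in T_s$. This successor is an anchor, so it is not $z$ and is generated. The first generated state that makes $t$ true therefore has depth at most $d+1$. Its depth is not smaller, as $t$ costs $j+d+1$ from $s$. That state is an anchor, and it is kept because $t$ is new. This proves the claim.

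The anchor at depth $\ell_s-j-1$ has a nearest subgoal of $s$ as a successor. So the search stops at depth $\ell_s-j$, at a nearest subgoal $s'$ of $s$. Either $s'$ is a goal, or it is a root with $\rho(s',s')<\rho(z)$ and the argument applies again to $s'$. The value of $h$ drops each time, so a goal is reached. ∎

The class is drawn from a domain that we call **Lamps**, in which an agent walks between rooms. Some rooms have switches that toggle lamps. Doors can be crossed in both directions and are of two kinds:

- A *guard* can be crossed only when a given lamp is off.
- A *gate* can always be crossed. It adds to one lamp, modulo 2, a given Boolean function of at most two other lamps.

With the map and the truth tables held in static atoms, Lamps is a fixed STRIPS domain. Every action can be undone by one action.

A circuit $G$ from $n$ bits to $n$ bits determines a map. The lamps form two $n$-bit registers, the *display* and the *keypad*, plus one work lamp for each gate of $G$. A *check* is a sequence of $n$ guards, one per keypad lamp. A *mixer* is a sequence of gate doors that transforms display and keypad by

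$$(y,x)\mapsto(x\oplus G(y),\,y).$$

It evaluates $G$ on the work lamps, adds the result to the keypad, undoes the evaluation (Bennett 1973), and swaps the registers with three additions per bit. Walked backward, it performs $(y,x)\mapsto(x,\,y\oplus G(x))$. In both directions, work lamps that are all off on entry are all off on exit.

A *passage* from room $A$ to room $B$ has the form

$$A\ \text{ — check — mixer — switch room — check — }\ B,$$

where the switch room has a switch for each keypad lamp. No other room has switches.

The map has two special rooms, *hub* and *exit*, with one passage from the hub to itself and one from the exit to the hub. Let $\mathrm{hub}(a)$ be the state with the agent at the hub, display $a$, and all other lamps off. The problem $P(G,a)$ is to reach the exit from $\mathrm{hub}(a)$, and $\mathcal Q_{Lamps}$ is the class of all these problems.

**Lemma 15.** *$\mathcal Q_{Lamps}$ has no dead ends and has a polynomial-time planner. Moreover, any plan from $\mathrm{hub}(a)$ that avoids $\mathrm{hub}(G(a))$ visits a state whose display $a'$ satisfies*

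$$G(G(a'))=G(a).\tag{1}$$

*Proof.* Call a *corridor* the stretch between a switch room and an end of its passage. Walking back through a door undoes its effect. Inside a corridor, the state is therefore determined by the position and the state on entry. Hence the work lamps are off outside the mixers, and the keypad is zero at the hub. Also, the display has one value in all visits to the switch room during one stay in a passage.

An agent in a corridor can retrace its steps, so one of the two directions leads to the hub, the exit, or a switch room. From a switch room, it clears the keypad and walks to the hub. From $\mathrm{hub}(a)$, it crosses the mixer of the first passage, obtains $(G(a),a)$, clears the keypad, and arrives at $\mathrm{hub}(G(a))$. It then enters the second passage and types $a$. Crossing that mixer backward gives $(a,0)$, so it passes the check and reaches the exit.

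For the second claim, let $y$ be the display at one visit to the hub, and $y'$ the display at the next visit to the hub or the exit. If no switch room is visited in between, the agent is back at the hub with $y'=y$.

Otherwise let $d$ be the display in the switch room. Then $d=G(y)$ if the agent came through the mixer, and $d=y$ if not. Likewise, $d=G(y')$ if it left through the mixer, and $d=y'$ if not. Between consecutive visits to the hub, one of the following thus holds:

$$y'=y,\qquad G(y')=G(y),\qquad y'=G(y),\qquad G(y')=y.$$

From the hub to the exit, the last one holds.

Let $Y=\{y: G(y)=G(a)\}$, which contains $a$, and follow the plan up to its first arrival at the exit. If all its hub displays are in $Y$, its display $a'$ at the exit has $G(a')\in Y$.

Otherwise let $a'$ be its first hub display outside $Y$, and $y\in Y$ the previous one. The first two relations would put $a'$ in $Y$, and the third would give $a'=G(a)$, which the plan avoids. So $G(a')=y\in Y$. In both cases (1) holds. ∎

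The planner has to remember $a$ while it passes through $\mathrm{hub}(G(a))$. We now choose $G$ so that this information cannot be recomputed, in the manner of forward-secure generators (Bellare and Yee 2003).

We use the following theorem of Håstad et al. (1999). If one-way functions secure against polynomial-size circuits exist, there is a polynomial-time function $H$ from $\lambda$ bits to $3\lambda$ bits whose output on a uniform input is *pseudorandom*. This means that polynomial-size circuits distinguish it from a uniform string only with *negligible* advantage, eventually smaller than every inverse polynomial in $\lambda$.

**Theorem 16.** *Assume that **one-way functions** secure against polynomial-size circuits exist. Then the tractable class $\mathcal Q_{Lamps}$ has **unbounded serialized width** under every efficient representation and every efficient serialization.*

*More precisely, there are polynomial-size circuits $G_\lambda$ on $5\lambda$ bits such that, for every such representation and serialization and every constant $k$, the problem $P(G_\lambda,a)$ has serialized width at most $k$ for only a negligible fraction of the strings $a$.*

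*Proof.* Write $a=(\alpha,\beta,\gamma)$ with $|\alpha|=\lambda$ and $|\beta|=|\gamma|=2\lambda$, and define $G=G_\lambda$ by

$$G(\alpha,\beta,\gamma)=(H(\alpha),\beta).$$

The problems $P(G,a)$ share one map, and their size $N$ is polynomial in $\lambda$. We may take $k\ge1$.

Consider the following efficient attempt to solve (1) for a given $a$. If $G(a)=a$, return $a$. Otherwise, apply the procedure of Lemma 14 to $\mathrm{hub}(a)$ and $\mathrm{hub}(G(a))$, and test the displays along the plan that it returns, if any.

Suppose that $P(G,a)$ has serialized width at most $k$, and let $a_i=G^i(a)$. The state $\mathrm{hub}(a_0)$ is a root, so its rank is at most $r$. Ranks are positive integers and cannot decrease $r$ times in a row. Hence for some $i<r$, the rank of $\mathrm{hub}(a_i)$ is finite and at most that of $\mathrm{hub}(a_{i+1})$. By Lemmas 14 and 15, the attempt succeeds on $a_i$. For uniform $a$, therefore,

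$$\Pr[\,P(G,a)\text{ has serialized width}\le k\,]\ \le\ \sum_{i<r}\Pr[\text{the attempt succeeds on }G^i(a)].$$

The last $2\lambda$ bits of $G(a)$ are $\beta$. Those of $G(G(a'))$ are the last $2\lambda$ bits of a value of $H$, and they range over at most $2^\lambda$ strings. So for uniform $a$, equation (1) has a solution with probability at most $2^{-\lambda}$. This bounds the term $i=0$.

For uniform $a$, the string $G(a)$ is pseudorandom. Applying $G^i$ to a string, running the attempt, and checking (1) is an efficient test. Its acceptance probabilities on $a$ and on $G(a)$ are the terms $i$ and $i+1$ of the sum. Consecutive terms thus differ negligibly, and this holds uniformly in $i<r$ because the worst $i$ can be given as advice. Since $r$ is polynomial, the sum is negligible. ∎

By Theorem 13, SIW$_R$(1) solves all of $\mathcal Q_{Lamps}$ in a suitable representation. Under the assumption of Theorem 16, no bound on width explains this, whether for these features or for any other efficient ones.

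An unconditional version of Theorem 16 would require a circuit lower bound for NP. If NP has polynomial-size circuits, every tractable class has an efficient optimal planner, and $c=V^*$ gives a sketch of width 0.

## Conclusions

With efficient features, SIW$_R$ at a fixed novelty bound solves a class from all its live states exactly when some efficient planner does. One rule and IW(1) are enough, because the novelty table can hold a plan that the states along it do not determine. If one-way functions exist, bounded serialized width is a strictly stronger requirement. Table 1 collects the results.

| Theorem | Property, for some efficient features | Classes that have it |
|---|---|---|
| 6 | Bounded width from all live states | Exactly those with an efficient optimal planner |
| 13 | Solved by SIW$_R$(1) from all live states | Exactly those with an efficient planner |
| 16 | Bounded serialized width | Not all those with an efficient planner, if one-way functions exist |

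*Table 1: The scope of width, serialized search, and serialized width.*

Theorem 13 is about expressive power and does not give a practical way to find sketches. Its features call the planner and take time of high polynomial degree. They are not the linear or description-logic features used in practice, and the plans found may be polynomially longer than those of the planner. We do not know whether the random seed can be removed, or whether a single run of IW(1), with no serialization, can always be made to suffice.
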